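# A Cubic Law for Learning to Optimize with Low-Dimensional Solution Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many oracle calls can be saved in convex composite optimization by learning where the solutions lie. The minimizer is drawn from a distribution with bounded support. The objective, whose smooth part is $L$-smooth, is otherwise arbitrary. Let $r_j$ be a quantile of the distance from a new solution to the span of $j$ training solutions, and let $\kappa$ be the first $j$ with $Lr_j^2/j^3\le\varepsilon$. For every solution distribution, we prove that every randomized method needs $\Omega(\kappa)$ calls, in the worst case over objectives, to reach accuracy $\varepsilon$, even if it knows the distribution. If the solutions lie in a set of fixed covering dimension, an inertial proximal gradient method trained on polynomially many solutions needs only $O(\kappa\log^2(1/\varepsilon))$ calls. These bounds hold for failure probabilities arbitrarily close to the level of the quantile. They do not depend on the ambient dimension and do not require a convex set of solutions. For an unknown Lipschitz generator with $q$ latent variables and $m$ training problems, the minimax gap after $k$ calls has order $L(k^{-3-2/q}+m^{-2/q}k^{-2})$, up to logarithms. Only oracle calls are counted, not arithmetic.

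**Keywords:** Convex Optimization, Learning to Optimize, Oracle Complexity, Kolmogorov Widths

**MSC codes:** 90C25, 90C60, 68Q32, 41A46

## 1 Introduction

### 1.1 Composite Problems and Acceleration

Many reconstruction tasks require minimizing $F=f+g$, where $f$ is convex and $L$-smooth and $g$ is convex with an accessible proximal operator. If a minimizer lies within distance $R$ of the starting point, FISTA [3] has optimality gap $O(LR^2/k^2)$ after $k$ iterations. Without further information, this order is optimal in high dimension [18].

Information about the location of the minimizer can change the exponent. On the $\ell_1$ ball, with smoothness still measured in the Euclidean norm, the lower bound of Guzmán and Nemirovski [11] has order $1/k^3$. Methods with nearly this rate were recently obtained in [15, 13]. For nonsmooth problems on symmetric convex sets, [9] bounds the complexity through sequential fat-shattering dimensions. In these works the information is a convex feasible set, given in advance.

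### 1.2 Learning and Optimization

In learning to optimize, the information comes from earlier instances. Banert et al. [2] insert learned deviations into the proximal gradient method and restrict their size to preserve convergence. Birgin, Grillo and Helou [4] combine such deviations with momentum and inexact proximal steps, and retain the $O(1/k^2)$ bound. In their tomography experiments the learned method gains early, and its curve later rejoins that of FISTA. Their theorem shows that learning is safe, but it does not quantify what learning can gain. Data-driven analyses such as [22, 21] certify a given method or tune a given family of methods. They do not address the best performance of all methods.

We study that best performance when the instances share a distribution of solutions, as in a collection of similar images. Such distributions are often supported on curved sets with few degrees of freedom and poor linear approximations [20]. A point in the range of a Lipschitz generator with $q$ latent variables can be recovered to accuracy $\varepsilon$ from $O(q\log(1/\varepsilon))$ random linear measurements [6]. One might therefore hope that a sufficiently expressive network could find the minimizer in as few iterations. We show that it cannot in general, and we determine what it can do.

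### 1.3 Contributions

Let $r_j$ be a quantile of the distance from a new solution to the span of $j$ training solutions. Let $\kappa_p$ be the first $j$ for which $Lr_j^2/j^p\le\varepsilon$. The following statements assume bounded solutions and count oracle calls in the worst case over objectives. They allow an arbitrarily small, fixed difference between the failure probability and the level of the quantile.

1. **Every solution distribution.** The complexity is at least of order $\kappa_3$ and, up to a squared logarithm, at most of order $\kappa_2$ (Theorem 3.2). The lower bound covers randomized methods with any architecture and any amount of training.
2. **Fixed covering dimension.** The complexity is $\kappa_3$ up to a squared logarithm (Corollary 3.1). Informally, learning turns $LR^2/k^2$ into $Lr_k^2/k^3$, and no method does substantially better.
3. **Finite training sets.** For an unknown Lipschitz generator of fixed latent dimension, we determine the joint minimax dependence on accuracy and sample size, up to a squared logarithm (Theorem 4.1).
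4. **Large entropy.** Without the dimension assumption, the complexity can exceed $\kappa_3$ by a polynomial factor. A set of solutions can also be polynomially easier than its convex hull (Theorem 4.2).

To our knowledge, the lower bound for every distribution and the resulting characterization are new. The proofs use several earlier ideas. The alternative between a descent step and a cut comes from accelerated level methods [12, 13] and linear coupling [1]. Our method chooses centers of gravity [19] for a density known from the Wills functional and universal coding [24, 17]. Local smoothing of a maximum of affine functions comes from [11], and [8] is earlier work on distributional lower bounds.

### 1.4 Paper Organization

Section 2 defines the complexity measure and describes the method. Section 3 proves the upper and lower bounds. Section 4 applies them to three families of solution distributions. Section 5 discusses limitations and open questions.

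**Notation:** The norm is Euclidean, $\mathbb B_R$ is the closed ball of radius $R$ about the origin, and $[Q]=\{1,\dots,Q\}$. The positive constants $c$ and $C$ are absolute unless stated otherwise, and may change between occurrences.

## 2 Optimization problem and proposed method

We consider

$$\min_{x\in\mathbb R^n}F(x):=f(x)+g(x) \tag{1}$$

under the following assumptions, with $L$ and $R$ known.

**Assumption A1** *The function $f$ is convex and differentiable, and $\nabla f$ is $L$-Lipschitz.*

**Assumption A2** *The function $g$ is proper, closed and convex.*

**Assumption A3** *The problem has a designated minimizer $x_*\in\mathbb B_R$, called its solution. We write $F_*=F(x_*)$.*

Throughout,

$$0<\varepsilon\le LR^2/4,\qquad \Lambda:=\log_2(LR^2/\varepsilon)\ge2 .$$

A *problem distribution* is the law of a random triple $(f,g,x_*)$ satisfying A1–A3. The law $\mu$ of $x_*$ is its *solution law*. An *oracle call* at a point returns either the value and gradient of $f$, or the value and a proximal point of $g$ with any requested step-size. A *method* is any measurable, possibly randomized rule that makes calls and outputs a point.

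Let $N_\mu(\varepsilon,\alpha)$ be the least $k$ for which some method with at most $k$ calls satisfies

$$\mathbb P\big(F(x_{\rm out})-F_*>\varepsilon\big)\le\alpha$$

for every problem distribution with solution law $\mu$. The method may depend on $\mu$ in any way.

Let $X,X_1,X_2,\dots$ be independent with law $\mu$. For $0<\alpha<1$, define

$$r_j(\alpha):=\min\big\{r\ge0:\ \mathbb P\big(\operatorname{dist}(X,\operatorname{span}\{X_1,\dots,X_j\})>r\big)\le\alpha\big\}, \tag{2}$$

$$\kappa_p(\varepsilon,\alpha):=\min\{j\ge1:\ L\,r_j(\alpha)^2\le\varepsilon j^p\}. \tag{3}$$

The sequence $r_j$ is nonincreasing and bounded by $R$, so $\kappa_3\le\kappa_2\le\lceil\kappa_3^{3/2}\rceil$. Finally, $\mathcal N_\mu(\rho)$ denotes the least number of sets of diameter at most $\rho$ that cover the support of $\mu$.

As in [4], our method allows inexact proximal steps. With $\partial_e$ denoting the $e$-subdifferential, put

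$$T_e(y):=\{z:\ L(y-z)-\nabla f(y)\in\partial_e g(z)\}.$$

The exact proximal gradient step from $y$ with step-size $1/L$ belongs to $T_e(y)$ for every $e\ge0$.

FISTA takes each step from a convex combination of its current iterate and an auxiliary point that accumulates past steps. The method of [4] keeps this structure and perturbs the steps. We instead let the learned component choose the auxiliary point, with no restriction on its size. An *anchor rule* is a map $\mathcal P(\gamma;e_1,\dots,e_t)\in\mathbb R^n$, where $\gamma>0$ and $e_1,\dots,e_t$ is a possibly empty list of unit vectors.

---

**Algorithm 1: Inertial proximal gradient method with learned anchors**

**Require:** $L,R,\varepsilon$, an anchor rule $\mathcal P$, and positive integers $M_1,\dots,M_I$, where $I=\lceil\Lambda\rceil$.

1: Choose $x\in T_{LR^2/2}(0)$

2: **for** $i=1,\dots,I$ **do**

3: $\quad\varepsilon_i=2^{-i}LR^2,\ \ \theta_i=1/M_i,\ \ \gamma_i=\sqrt{\varepsilon_iM_i/L},\ \ \mathcal L=$ empty list

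4: $\quad$ **repeat** $5M_i$ times

5: $\qquad p=\mathcal P(\gamma_i;\mathcal L),\quad y=(1-\theta_i)x+\theta_ip$

6: $\qquad$ Choose $z\in T_{\theta_i\varepsilon_i/4}(y)$

7: $\qquad$ If $F(z)>F(x)-\theta_i\varepsilon_i/4$ and $y\ne z$, append $(y-z)/\|y-z\|$ to $\mathcal L$

8: $\qquad$ Replace $x$ by any point with value at most $\min\{F(x),F(z)\}$

9: **return** $x$

---

If line 8 takes the better of $x$ and $z$, an iteration costs at most four oracle calls. That line also admits any learned descent step. In particular, one may run FISTA alongside and accept its iterate whenever it is better. At twice the cost per iteration, the method is then never worse than FISTA, whatever the instance and the training data.

The anchor rule is built from a compact convex set $\mathcal C$. Given $\gamma$, put $\sigma=\gamma/2$ and

$$\omega(u):=(2\pi\sigma^2)^{-n/2}\exp\big(-\operatorname{dist}(u,\mathcal C)^2/(2\sigma^2)\big).$$

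Starting from $\Omega_0=\mathbb R^n$, the *centroid rule* $p_t=\mathcal P(\gamma;e_1,\dots,e_{t-1})$ is

$$p_t=\frac{\int_{\Omega_{t-1}}u\,\omega(u)\,du}{\int_{\Omega_{t-1}}\omega(u)\,du},\qquad \Omega_t=\Omega_{t-1}\cap\{u:\langle e_t,u-p_t\rangle\le0\}. \tag{4}$$

The set $\mathcal C$ is learned from solutions $X_1,X_2,\dots$ and parameters $(j,m,r)$. Let $E=\operatorname{span}\{X_1,\dots,X_j\}$. For $l\le m$, project $X_l$ onto $E^\perp$ and then onto $\mathbb B_r$, and call the result $v_l$. Set

$$\mathcal C:=(E\cap\mathbb B_R)+\operatorname{conv}\{0,v_1,\dots,v_m\},\qquad H:=\ln(1+m). \tag{5}$$

Projections are nonexpansive. Hence, for $x_*\in\mathbb B_R$,

$$\operatorname{dist}(x_*,E)\le r\ \text{ and }\ \min_{l\le m}\|x_*-X_l\|\le\rho\quad\Longrightarrow\quad\operatorname{dist}(x_*,\mathcal C)\le\rho. \tag{6}$$

## 3 Convergence results

The main result is Theorem 3.2. We first analyze Algorithm 1 on a single problem, and then construct hard problem distributions.

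Write $p_t=\mathcal P(\gamma;e_1,\dots,e_{t-1})$. We say that $\mathcal P$ *makes at most $M$ mistakes on $x_*$ at margin $\gamma$* if every list $e_1,\dots,e_T$ with

$$\langle e_t,p_t-x_*\rangle\ge\gamma\qquad(t=1,\dots,T) \tag{7}$$

has length $T\le M$.

**Lemma 3.1** *Suppose A1–A3 hold and, for each $i$, the anchor rule makes at most $M_i$ mistakes on $x_*$ at margin $\gamma_i$. Then Algorithm 1 returns a point with $F(x)-F_*\le\varepsilon$.*

**Proof:** Let $z\in T_e(y)$ and $d=y-z$. For every $u$, the definition of $T_e$ and Assumption A1 give

$$g(u)\ge g(z)+\langle Ld-\nabla f(y),u-z\rangle-e,$$
$$f(u)\ge f(z)+\langle\nabla f(y),u-z\rangle-\tfrac L2\|d\|^2 .$$

Adding these inequalities yields

$$F(z)\le F(u)+L\langle d,y-u\rangle-\tfrac L2\|d\|^2+e. \tag{8}$$

With $y=0$ and $u=x_*$, this shows that the gap after line 1 is at most $LR^2=2\varepsilon_1$.

Suppose that stage $i$ starts with gap at most $2\varepsilon_i$ and ends with gap greater than $\varepsilon_i$. By line 8, the gap exceeds $\varepsilon_i$ throughout the stage. Fewer than $4M_i$ iterations can satisfy $F(z)\le F(x)-\theta_i\varepsilon_i/4$. Thus more than $M_i$ iterations violate this inequality.

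At each of the latter, apply (8) with $u=(1-\theta_i)x+\theta_ix_*$. By convexity, $F(u)<F(x)-\theta_i\varepsilon_i$, and so

$$L\theta_i\langle d,p-x_*\rangle>\frac{\theta_i\varepsilon_i}2+\frac L2\|d\|^2\ge\|d\|\sqrt{L\theta_i\varepsilon_i}.$$

It follows that $d\ne0$ and $\langle d/\|d\|,p-x_*\rangle>\gamma_i$. The list $\mathcal L$ therefore satisfies (7) and has more than $M_i$ entries, a contradiction. By induction, stage $i$ ends with gap at most $\varepsilon_i$, and $\varepsilon_I\le\varepsilon$. □

The next lemma uses three classical facts, in which $Z$ is a standard Gaussian vector.

- **(F1)** A half-space containing the centroid of a log-concave probability density has probability at least $1/e$ [14, Lem. 5.12].
- **(F2)** For unit vectors $e_t$ and $a>0$, $\ \mathbb P(|\langle e_t,Z\rangle|\le a\text{ for all }t)\ge\prod_t\mathbb P(|\langle e_t,Z\rangle|\le a)$ [23].
- **(F3)** For nonempty compact convex $A\subset\mathbb R^d$, $\ (2\pi)^{-d/2}\int e^{-\operatorname{dist}(u,A)^2/2}du\le\exp\big(\mathbb E\max_{a\in A}\langle a,Z\rangle\big)$ [16, 24].

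**Lemma 3.2** *Let $\mathcal C$ be given by (5), and suppose $\operatorname{dist}(x_*,\mathcal C)\le\rho$. The number of mistakes of the centroid rule on $x_*$ at margin $\gamma$ is at most*

$$\frac52\,j\ln\Big(1+\frac{2R}\gamma\Big)+\frac{5r\sqrt{2H}}\gamma+\frac{5\rho^2}{\gamma^2}. \tag{9}$$

**Proof:** Let $e_1,\dots,e_T$ satisfy (7), and put $W=\int\omega$. The restriction of $\omega$ to a convex set is log-concave, so (F1) gives

$$\int_{\Omega_T}\omega\le(1-1/e)^TW.$$

By (7), $\Omega_T$ contains $x_*+V$, where $V=\{v:|\langle e_t,v\rangle|\le2\sigma\text{ for all }t\}$. Let $\varphi$ be the density of $\sigma Z$. Choose $a$ with $x_*-a\in\mathcal C$ and $\|a\|\le\rho$. Then $\omega(x_*+v)\ge\varphi(v+a)$. The symmetry of $V$ and (F2) imply

$$\int_{\Omega_T}\omega\ \ge\ e^{-\|a\|^2/(2\sigma^2)}\int_V\varphi(v)\cosh\big(\langle a,v\rangle/\sigma^2\big)\,dv\ \ge\ e^{-2\rho^2/\gamma^2}(0.95)^T .$$

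Since $\ln\big(0.95/(1-1/e)\big)>2/5$, we obtain $T\le\frac52(\ln W+2\rho^2/\gamma^2)$.

The integral $W$ factors over $E$ and $E^\perp$. Enclosing $E\cap\mathbb B_R$ in a cube bounds the first factor by

$$\Big(1+\frac{2R}{\sqrt{2\pi}\,\sigma}\Big)^j\le\Big(1+\frac{2R}\gamma\Big)^j.$$

The expected maximum of $m+1$ centered Gaussian variables of variance at most $r^2$ is at most $r\sqrt{2H}$. By (F3), the second factor is at most $\exp(r\sqrt{2H}/\sigma)$. These bounds give (9). □

**Theorem 3.1** *Suppose A1–A3 hold and $\operatorname{dist}(x_*,\mathcal C)\le\rho$, with $\mathcal C$ as in (5). Run Algorithm 1 with the centroid rule and*

$$M_i=\Big\lceil1+8j\Lambda+8\big(Lr^2H/\varepsilon_i\big)^{1/3}+4\big(L\rho^2/\varepsilon_i\big)^{1/2}\Big\rceil .$$

*It reaches accuracy $\varepsilon$, and its number of oracle calls is at most*

$$C\Big[(j+1)\Lambda^2+\big(Lr^2H/\varepsilon\big)^{1/3}+\big(L\rho^2/\varepsilon\big)^{1/2}\Big]. \tag{10}$$

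**Proof:** Since $\varepsilon_i>\varepsilon/2$ and $\Lambda\ge2$,

$$\ln(1+2R/\gamma_i)\le\ln\big(1+2^{(\Lambda+3)/2}\big)\le\Lambda.$$

Substituting $\gamma_i^2=\varepsilon_iM_i/L$ shows that each term of (9) is at most $5M_i/16$. Lemma 3.1 therefore applies. Summing $M_i$ over the $\lceil\Lambda\rceil$ stages gives (10), because the last two terms form geometric series. □

We turn to lower bounds. The objective in the next lemma is a smoothed maximum of affine pieces, arranged in groups, with one piece removed from each group. To make progress, a method must find the missing pieces. Random offsets ensure that a call reveals at most two new pieces on average, however its location is chosen.

**Lemma 3.3** *Let $B\ge1$, $Q\ge2$, $\delta>0$ and $0<\beta<1$. Suppose that vectors $a_{b,i}\in\mathbb B_1$ $(b\in[B],\,i\in[Q])$ and points $X_J\in\mathbb B_R$ $(J\in[Q]^B)$ satisfy*

$$\sum_{i=1}^Qa_{b,i}=0\ \text{ for every }b,\qquad\langle a_{b,i},X_J\rangle\le-\delta\ \text{ whenever }i\ne J_b. \tag{11}$$

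*Let $J$ be uniform on $[Q]^B$. There is a random convex $L$-smooth function $f$, with unique minimizer $X_J$, such that every method making at most $k$ calls on $F=f$ satisfies, for every $t\in[Q]$,*

$$\mathbb P\Big(F(x_{\rm out})-F_*>\frac{\beta L\delta^2}{20BQ}\Big)\ge1-\beta-\frac tQ-\frac{2(k+1)}{tB}. \tag{12}$$

**Proof:** *Step 1: the function.* Let $\xi_{b,i}$ be independent exponential variables of mean $\zeta=\beta\delta/2$, independent of $J$. Put

$$w=\frac\zeta{BQ},\qquad\tau=\frac w4,\qquad\nu=\frac\delta{8R},$$

and define

$$\phi_{b,i}(x)=\langle a_{b,i},x\rangle-\xi_{b,i},\qquad\chi(x)=-\delta+\nu\|x-X_J\|,\qquad\psi(x)=-\delta+2\nu(\|x\|-R).$$

Let $h$ be the maximum of $\chi$, $\psi$, and all $\phi_{b,i}$ with $i\ne J_b$. Condition (11) implies $\delta\le R$, so $h$ is convex and 1-Lipschitz. Its minimum is $-\delta$, attained only at $X_J$. Set

$$f(x)=L\tau\min_u\Big\{h(u)+\frac{\|u-x\|^2}{2\tau}\Big\}. \tag{13}$$

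This scaled Moreau envelope is convex and $L$-smooth, and has the same unique minimizer. It satisfies

$$f(x)-\min f\ge L\tau\big(h(x)+\delta-\tau/2\big). \tag{14}$$

The minimizer in (13) lies within $\tau$ of $x$. Hence two convex 1-Lipschitz functions that agree on the open ball of radius $2\tau$ about $x$ produce the same oracle answer at $x$.

Call a piece $\phi_{b,i}$ with $i\ne J_b$ *exposed at $x$* if $\phi_{b,i}(x)\ge h(x)-w$. A piece that is not exposed lies strictly below $h$ on that ball. Deleting it changes neither $h(x)$ nor the answer at $x$.

*Step 2: few pieces are exposed.* Treat the output as query number $k+1$. Fix $J$ and the random bits of the method. After some queries, record which pieces were exposed at each query, together with their offsets. By Step 1, this record determines the values of $h$ at the past queries, the answers, and the next query. Its only restriction on the other offsets is that each exceeds a threshold determined by the record. Conditionally on the record, these offsets are therefore independent, and each is a constant plus an exponential variable of mean $\zeta$.

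At the next query, condition further on the identity and the value $v$ of the largest previously unexposed piece. Each of the other unexposed pieces is conditioned to lie below $v$. By memorylessness, it lies in $[v-w,v)$ with probability at most $w/\zeta$. Since $h\ge v$ at the query, the expected number of newly exposed pieces is at most $1+BQw/\zeta=2$.

Let $A_b$ count the pieces of group $b$ that are ever exposed. Averaging over the conditioning gives $\sum_b\mathbb EA_b\le2(k+1)$. Fix a group $b$ with

$$\mathbb EA_b\le2(k+1)/B. \tag{15}$$

*Step 3: restoring the missing piece.* By Markov's inequality, the event $\mathcal E=\{Q^{-1}\sum_i\xi_{b,i}\le\delta/2\}$ has probability at least $1-\beta$. Fix offsets in $\mathcal E$, the random bits, and all coordinates of $J$ other than $J_b$.

Let $h^0$ be the maximum of $\psi$, all $Q$ pieces of group $b$, and the pieces of the other groups that occur in $h$. This function does not depend on $J_b$. Averaging the pieces of group $b$ and using (11) gives $h^0\ge-\delta/2$ everywhere. Also, $\chi(x)\le-\delta/2$ for $\|x\|\le3R$, and $\chi(x)\le\psi(x)$ for $\|x\|\ge3R$. Consequently,

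$$h^0=\max\{h,\phi_{b,J_b}\}.$$

Run the method on the function (13) built from $h^0$. Rank the indices $i\in[Q]$ by the first query $x$ at which $\phi_{b,i}(x)\ge h^0(x)-w$. Break ties by index, and put last the indices for which this never happens. The ranking is independent of $J_b$, so the rank $U$ of $J_b$ is uniform on $[Q]$.

If $J_b$ never meets this condition, then $h=h^0$ on the open ball of radius $2\tau$ about every query. The two runs coincide, and $h(x_{\rm out})\ge-\delta/2$.

Otherwise, the two runs make the same queries up to and including the first one at which $J_b$ meets the condition. Since $h\le h^0$, all indices ranked before $J_b$ are exposed in the run on $f$. Thus $A_b\ge U-1$.

On $\mathcal E$, the inequality $h(x_{\rm out})<-\delta/2$ therefore requires $U\le t$ or $A_b\ge t$. By (15), the probability that $h(x_{\rm out})\ge-\delta/2$ is at least the right-hand side of (12). In that event, (14) and $\tau\le\delta/16$ bound the gap below by

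$$\frac{15}{32}L\tau\delta=\frac{15}{256}\,\frac{\beta L\delta^2}{BQ}>\frac{\beta L\delta^2}{20BQ}.\qquad\square$$

We also need a standard estimate for nearest neighbors.

**Lemma 3.4** *For $m\ge1$, $\ \mathbb P\big(\min_{l\le m}\|X-X_l\|>\rho\big)\le\mathcal N_\mu(\rho)/(em)$.*

**Proof:** Partition the support into at most $\mathcal N_\mu(\rho)$ Borel sets of diameter at most $\rho$. A set of mass $p$ contains $X$ and no $X_l$ with probability $p(1-p)^m\le1/(em)$. □

**Theorem 3.2** *Let $\mu$ be any probability measure on $\mathbb B_R\subset\mathbb R^n$, and let $0<\eta<\alpha<1$. Write $\kappa_p=\kappa_p(\varepsilon,\alpha)$, and put*

$$m=\Big\lceil\mathcal N_\mu\big(\sqrt{\varepsilon/L}\big)\big/\eta\Big\rceil,\qquad H=\ln(1+m).$$

*Then*

$$N_\mu(\varepsilon,\alpha-\eta)\ \ge\ \frac{\eta^3}{864}\,\kappa_3-1, \tag{16}$$

$$N_\mu(\varepsilon,\alpha)\ \le\ C\Lambda^2\kappa_2, \tag{17}$$

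$$N_\mu(\varepsilon,\alpha+\eta)\ \le\ C\big(\Lambda^2+H^{1/3}\big)\kappa_3 . \tag{18}$$

*The lower bound is witnessed by one problem distribution, depending on $\varepsilon$, with $g=0$ and unique minimizers. It holds even for methods that know this distribution. Algorithm 1 attains (17) with $\kappa_2$ training solutions and (18) with $\max\{\kappa_3,m\}$ training solutions. Besides these solutions, it uses $\mu$ only through the parameters $j,m,r,\rho$.*

**Proof:** For (17), apply Theorem 3.1 with $j=\kappa_2$, no vectors $v_l$, and $\rho=r_j(\alpha)$. By (2), its hypothesis holds with probability at least $1-\alpha$. By (3), $(L\rho^2/\varepsilon)^{1/2}\le j$.

For (18), take $j=\kappa_3$, $r=r_j(\alpha)$ and $\rho=\sqrt{\varepsilon/L}$. By (2), (6) and Lemma 3.4, the hypothesis of Theorem 3.1 holds with probability at least $1-\alpha-\eta$. By (3), $(Lr^2H/\varepsilon)^{1/3}\le H^{1/3}j$.

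For (16), let $k\ge0$ be the largest integer with $k+1<\eta^3\kappa_3/864$. If there is no such integer, there is nothing to prove. Define

$$\ell=\lceil5/\eta\rceil,\qquad t=2\ell(k+1),\qquad Q=\ell t,\qquad K=2\ell Q .$$

Since $6\le\ell\le6/\eta$, we have $K=4\ell^3(k+1)<\kappa_3$. Hence $r:=r_K(\alpha)$ satisfies

$$Lr^2>\varepsilon K^3. \tag{19}$$

Draw $X_1,\dots,X_{K+1}$ independently from $\mu$. Call an index $i$ *good* if $X_i$ is at distance at least $r$ from the span of the other $K$ points. By (2), each index is good with probability at least $\alpha$.

For good $i$, let $u_i$ be the component of $X_i$ orthogonal to that span, and put $b_i=ru_i/\|u_i\|^2$. Then

$$\|b_i\|\le1,\qquad\langle b_i,X_i\rangle=r,\qquad\langle b_i,X_l\rangle=0\quad(l\ne i).$$

Divide the good indices, in increasing order, into groups of size $Q$, leaving fewer than $Q$ unassigned. Within a group, let $\bar b$ be the mean of the $b_i$, and set $a_i=(b_i-\bar b)/2$. These vectors have norm at most one and sum to zero. For distinct $i,l$ in the group,

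$$\langle a_i,X_l\rangle=-\frac r{2Q}.$$

Thus each group satisfies (11) with $B=1$ and $\delta=r/(2Q)$.

Now draw $J$ uniformly from $[K+1]$, independently of the sample. The point $X_J$ has law $\mu$. If $J$ belongs to a group, let $f$ be the random function of Lemma 3.3 for that group, with $\beta=1/\ell$. Otherwise, let $f(x)=\frac L2\|x-X_J\|^2$. Taking $g=0$, we have a problem distribution with solution law $\mu$ and unique minimizers.

The index $J$ belongs to a group with probability at least $\alpha-Q/K=\alpha-1/(2\ell)$. Conditionally on the sample and on that group, it is uniform within the group. By (12), with conditional probability at least $1-3/\ell$, the gap exceeds

$$\frac{Lr^2}{80\ell Q^3}>\frac{\varepsilon K^3}{80\ell Q^3}=\frac{\ell^2}{10}\,\varepsilon>\varepsilon,$$

where we used (19). Every method with at most $k$ calls therefore fails with probability at least $\alpha-7/(2\ell)>\alpha-\eta$. This proves (16). □

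**Corollary 3.1 (Cubic law)** *Suppose that $\mathcal N_\mu(\rho)\le(DR/\rho)^q$ for $0<\rho\le R$, where $D,q\ge1$. If $0<2\eta<\alpha<1-\eta$, then*

$$\frac{\eta^3}{864}\,\kappa_3(\varepsilon,\alpha+\eta)-1\ \le\ N_\mu(\varepsilon,\alpha)\ \le\ C_{q,D,\eta}\,\Lambda^2\,\kappa_3(\varepsilon,\alpha-\eta).$$

*The upper bound uses $O_{q,D,\eta}\big((LR^2/\varepsilon)^{q/2}\big)$ training solutions. No constant depends on $n$.*

**Proof:** Apply (16) at level $\alpha+\eta$ and (18) at level $\alpha-\eta$. Here $m\le1+D^q(LR^2/\varepsilon)^{q/2}/\eta$, so $H\le C_{q,D,\eta}\Lambda$. Also, $\kappa_3\le\lceil(LR^2/\varepsilon)^{1/3}\rceil$. □

For example, suppose that $r_j\asymp j^{-s}$ at both levels, over the range of $j$ concerned. Up to logarithms, the optimal complexity is then $(L/\varepsilon)^{1/(3+2s)}$, which corresponds to the rate $k^{-3-2s}$.

The residuals can be replaced by probabilistic Kolmogorov widths. Define $d_j(\alpha)$ as in (2), with the best fixed subspace of dimension at most $j$ in place of the random span. Averaging gives $d_j\le r_j$, so (16) remains true with $d_j$. The proofs of (17) and (18) also apply, if the method is given the best subspace. Thus the accuracy of *linear* approximation limits every learned optimizer in this model, including arbitrarily nonlinear ones.

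## 4 Applications

### 4.1 Signals with a moving edge

Let $\mu$ be the law of the vector $X\in\mathbb R^n$ whose first $T$ entries equal $n^{-1/2}$ and whose other entries vanish, where $T$ is uniform on $[n]$. Jumps that are $t$ positions apart give signals at distance $\sqrt{t/n}$. Hence $\mathcal N_\mu(\rho)\le2/\rho^2$ for $\rho\le1$, and Lemma 3.4 gives $r_j(\alpha)\le(\alpha j)^{-1/2}$.

Conversely, with probability at least $1-2t(j+1)/n$, the new jump is at least $t$ positions from both ends and from all $j$ training jumps. Every vector in the training span is then constant on the $2t$ positions around the new jump. The squared distance from $X$ to the span is at least $t/(2n)$. Taking $t=\lfloor(1-\alpha)n/(4j+4)\rfloor$ shows that $r_j(\alpha)\ge c_\alpha j^{-1/2}$ for $j\le c_\alpha n$.

For fixed $\alpha$ and $n\ge C_\alpha(L/\varepsilon)^{1/4}$, Corollary 3.1 therefore gives

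$$c_\alpha(L/\varepsilon)^{1/4}-1\le N_\mu(\varepsilon,\alpha)\le C_\alpha\Lambda^2(L/\varepsilon)^{1/4}.$$

Learning improves the rate from $k^{-2}$ to $k^{-4}$, up to logarithms. No method has a better exponent, although the solution has only one unknown parameter.

### 4.2 Learning from a finite training set

Let $R=1$. Let $\mathcal M_q$ consist of the laws supported in $G([0,1]^q)$ for some map $G:[0,1]^q\to\mathbb B_1\subset\mathbb R^n$ satisfying $\|G(u)-G(u')\|\le\|u-u'\|_\infty$.

A *learner* receives $m\ge1$ independent problems in full, with their solutions, but is not told $G$. It then solves a new problem from the same distribution. Let $N_{q,m}(\varepsilon)$ be the least number of calls with which some learner fails with probability at most $1/4$. This is required for every $n$ and every problem distribution with solution law in $\mathcal M_q$.

**Theorem 4.1** *For all integers $q,m\ge1$ and $\lambda:=L/\varepsilon\ge4$,*

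$$c\,\Psi-1\le N_{q,m}(\varepsilon)\le C_q\Lambda^2\Psi,\qquad\text{where}\quad\Psi=\lambda^{q/(3q+2)}+m^{-1/q}\lambda^{1/2}.$$

**Proof:** *Upper bound.* We claim that the nearest of $j$ training solutions is within $6j^{-1/q}$ of the new solution with probability at least $7/8$. For $j<3$ this is trivial. For $j\ge3$, divide $[0,1]^q$ into $\lfloor(j/3)^{1/q}\rfloor^q$ equal cubes and apply Lemma 3.4.

Put $j=\lceil\lambda^{q/(3q+2)}\rceil$. If $m<j$, apply Theorem 3.1 with the span of all $m$ solutions, no vectors $v_l$, and $\rho=6m^{-1/q}$.

If $m\ge j$, use the first $j$ solutions for $E$ and the first $m'=\min\{m,\lceil\lambda^{q/2}\rceil\}$ solutions for the $v_l$. Take $r=6j^{-1/q}$ and $\rho=6(m')^{-1/q}$. By (6), the hypothesis of Theorem 3.1 holds with probability at least $3/4$. Moreover, $\lambda r^2\le36j^3$ and $H\le Cq\Lambda$. In both cases (10) is at most $C_q\Lambda^2\Psi$.

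*Lower bound.* First note that any $P$ points $w_1,\dots,w_P$ of norm at most $P^{-1/q}/4$ lie in the range of an admissible $G$. Divide $[0,1]^q$ into $s^q$ equal cubes, where $s=\lceil P^{1/q}\rceil\le2P^{1/q}$. On the $i$-th cube, with center $u_i$, put $G(u)=(1-2s\|u-u_i\|_\infty)w_i$ for $i\le P$, and put $G=0$ on the other cubes. This map is continuous and 1-Lipschitz.

Suppose that $k$ calls suffice. Take $Q=32(k+1)$ mutually orthogonal points of norm $r=Q^{-1/q}/4$. As in the proof of Theorem 3.2, they satisfy (11) with $B=1$ and $\delta=r/(2Q)$. Apply Lemma 3.3 with $\beta=1/8$ and $t=Q/4$. With probability at least $3/8$, the gap exceeds $cL(k+1)^{-3-2/q}$. Hence $k+1\ge c\lambda^{q/(3q+2)}$.

For the second term, put $P=8m$, $r=P^{-1/q}/4$ and $B=32(k+1)$. The vertices of the cube $\{\pm\delta\}^B$, with $\delta=r/\sqrt B$, satisfy (11) with $Q=2$: take $a_{b,1}$ and $a_{b,2}$ to be plus and minus the $b$-th coordinate vector. With $\beta=1/16$ and $t=1$, Lemma 3.3 gives a random problem on which the gap exceeds $Lr^2/(640B^2)$ with probability at least $3/8$.

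Draw $P$ independent copies of this problem, and use the uniform distribution on them. Its solution law belongs to $\mathcal M_q$. With probability at least $7/8$, the index of the new problem does not occur in the training set. In that event, the new problem is independent of the training data. Averaged over the $P$ copies, the gap exceeds $Lr^2/(640B^2)$ with probability at least $21/64>1/4$. The same holds for some realization of the copies. Hence $k+1\ge c\,m^{-1/q}\lambda^{1/2}$. □

In terms of the gap after $k$ calls, the minimax order is, up to logarithms,

$$L\big(k^{-3-2/q}+m^{-2/q}k^{-2}\big).$$

The faster rate lasts until $k$ is of order $m^{2/(q+2)}$. Beyond that point the exponent of FISTA returns, and the constant is smaller by a factor of order $m^{-2/q}$.

### 4.3 Solution laws of large entropy

The last theorem shows that the factor $H^{1/3}$ in (18) is needed. It also shows that the problem cannot in general be reduced to the case of a convex set of solutions.

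**Theorem 4.2** *Let $s$ be a sufficiently large integer, and put $n=s^4$, $R=1$ and $\varepsilon=2^{-14}Ls^{-9}$.*

*(a) There is a law $\mu$ on $s^{s^3}$ points such that $\kappa_3(\varepsilon,\alpha)\le Cs^3$ for every $\alpha$, but $N_\mu(\varepsilon,1/4)\ge cs^4$. Thus (18), with $\alpha=\eta=1/8$, is attained up to a factor $O((\ln s)^{1/3})$.*

*(b) There is a finite set $S\subset\mathbb B_1$ such that Algorithm 1, with a suitable anchor rule, reaches accuracy $\varepsilon$ within $Cs^3\ln s$ calls on every problem with solution in $S$. However, some law $\mu'$ supported in $\operatorname{conv}S$ has $N_{\mu'}(\varepsilon,1/4)\ge cs^4$.*

**Proof:** (a) Put $B=s^3$ and $Q=s$, and index the coordinate vectors as $u_{b,i}$. Let $\mu$ be uniform on the points $X_J=B^{-1/2}\sum_bu_{b,J_b}$. The vectors $a_{b,i}=u_{b,i}-Q^{-1}\sum_lu_{b,l}$ satisfy (11) with $\delta=1/(Q\sqrt B)$.

Take $\beta=1/16$, $t=\lfloor s/2\rfloor$ and $k+1\le tB/32$. By Lemma 3.3, the gap exceeds $L/(320s^9)>\varepsilon$ with probability at least $3/8$. On the other hand, $\kappa_3\le\lceil(L/\varepsilon)^{1/3}\rceil\le Cs^3$ and $H\le Cs^3\ln s$.

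(b) Let $S$ consist of $P=\lceil e^{s^3}\rceil$ independent samples of $Z/(2\sqrt n)$, with $Z$ standard Gaussian, and let $\Gamma$ be their common law. For large $s$, the following three properties hold simultaneously with positive probability.

First, $S\subset\mathbb B_1$. Indeed, each sample violates this with probability at most $e^{-n/2}$.

Second, $\operatorname{conv}S$ contains the ball of radius $s^{-1/2}/4$ about the origin. For a fixed unit vector $u$, a sample $x$ satisfies $\langle u,x\rangle\ge s^{-1/2}/2$ with probability at least $e^{-2s^3/3}$. All samples fail to do so with probability at most $\exp(-e^{s^3/3})$. Take a union bound over a net of the sphere with mesh $s^{-1/2}/4$ and at most $(1+8\sqrt s)^n$ elements. Together with the first property, this bounds the support function of $S$ below by $s^{-1/2}/4$.

Third, every intersection of at most $n$ half-spaces that has $\Gamma$-measure at most $1/P$ contains at most $n^3$ points of $S$. This class of sets has VC dimension $v=O(n^2\ln n)$ [5]. The relative deviation inequality [7, Thm. 5.1] implies that, with probability at least $0.9$, each member of measure at most $1/P$ contains $O(v\ln P)$ samples. Here $v\ln P=o(n^3)$.

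Fix such a set $S$. For the first $3s^3$ entries of the list, use the rule (4) with the density of $\Gamma$ in place of $\omega$. By (F1), the remaining polyhedron has measure at most $(1-1/e)^{3s^3}\le1/P$. It therefore contains at most $n^3$ points of $S$, and if (7) holds then $x_*$ is among them. For the subsequent entries, start the centroid rule afresh, with $\mathcal C$ the convex hull of these points and the origin.

Lemma 3.2, with $j=0$, $r=1$ and $\rho=0$, bounds the total number of mistakes by $3s^3+5\sqrt{2\ln(1+n^3)}/\gamma$. Lemma 3.1 then applies with

$$M_i=\Big\lceil6s^3+8\big(L\ln(1+n^3)/\varepsilon_i\big)^{1/3}\Big\rceil,$$

and $\sum_iM_i\le Cs^3\ln s$.

Finally, $\operatorname{conv}S$ contains $\{\pm\delta\}^n$ with $\delta=s^{-5/2}/4$. Let $\mu'$ be uniform on this cube. Apply Lemma 3.3 with $B=n$, $Q=2$, $\beta=1/16$, $t=1$ and $k+1\le n/32$. With probability at least $3/8$, the gap exceeds $L/(10240s^9)>\varepsilon$. □

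## 5 Conclusion and future work

For solution distributions of fixed covering dimension, the benefit of learning is determined, up to logarithms, by how well the span of past solutions approximates a new one. If that error is $r_k$, the attainable gap has order $Lr_k^2/k^3$, in the precise sense of Corollary 3.1. An inertial proximal gradient method with learned anchors attains it. The corresponding lower bound holds for every bounded solution distribution and every randomized method.

The results have three limitations. They count oracle calls only: the centroid rule is expensive, and we make no claim about practical running times. Both the method and the hard problem distribution depend on the target accuracy. Finally, the hard objectives are not quadratic. A learner that also exploits a fixed forward operator and regularizer, as in the experiments of [4], has more information than our model provides.

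It would be useful to know whether a small network can imitate the centroid rule, and whether the factor $\Lambda^2$ can be reduced. For laws of large entropy, Theorem 3.2 places the complexity between $\kappa_3$ and $\Lambda^2\kappa_2$, up to constants and the stated change in failure probability. An exact characterization in that regime remains open. By Theorem 4.2, it cannot depend only on the convex hull of the solutions.
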